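# Learning Stochastic Optimality Theory by Gradual Methods: Impossibility, Hardness and the Gumbel Exception

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic Optimality Theory models variation in language by adding noise to the ranking values of $n$ constraints and choosing the lexicographically best candidate. Its standard learner, the Gradual Learning Algorithm, fails on some data without variation, and the known repair fails on some data with variation. Whether another rule learns every grammar has remained open. We show that none does, and we identify the one exception. Under a mild regularity assumption, and in the limit of small steps, convergent gradual learners exist for all systems with at most $m$ candidates per input if and only if $m=2$ and the noise is Gumbel. For the standard Gaussian noise, the obstruction extends beyond gradual rules. With two candidates per input, proper learning to constant accuracy is NP-hard, statistical query learning takes superpolynomial resources, and improper learning is as hard as sparse parity with noise. For Gumbel noise and two candidates, we give an error-driven rule that reaches mean squared error $\varepsilon$ in $O(n^2\varepsilon^{-2}\log(n/\varepsilon))$ rounds, uniformly over all targets.

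## 1. Introduction

Optimality Theory (OT) is one of the main frameworks of phonology [21]. As a learning model, it is a multi-class relative of decision lists. Each input comes with a list of candidate outputs, and each candidate violates each of $n$ constraints some number of times. A grammar ranks the constraints and selects the lexicographically best candidate. Part of the appeal of OT is its learnability: a simple online rule learns any ranking with at most $n(n-1)/2$ errors [23].

Speakers, however, often produce several outputs for one input, with stable frequencies. Stochastic OT [5, 6] accounts for this by giving each constraint a real *ranking value* and adding independent Gaussian noise before each evaluation. A learner must then find ranking values that reproduce the frequencies.

The usual method is the Gradual Learning Algorithm (GLA). It compares an observed output with its own, and it moves the ranking values by a small step when the two differ. The GLA is cheap, stores no data, and often works in simulations. It is a heuristic, though, and it does not always converge. Finding a rule of this kind that provably handles both categorical and variable data is a basic open problem in the learning theory of stochastic OT.

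### 1.1. Related Works

Let $C_i(x,y)$ be the number of violations of constraint $i$ by candidate $y$ of input $x$. If the teacher produces $y$ and the learner produces $z$, the GLA performs

$$\theta_i\leftarrow\theta_i+\eta\,\operatorname{sign}\big(C_i(x,z)-C_i(x,y)\big),\qquad i\in[n].$$

Without the sign, this is the perceptron rule. Perceptron and concavity arguments apply to grammars that add up weighted violations [7, 14], but a lexicographic choice is not additive.

Keller and Asudeh [16] pointed out that the GLA had no convergence proof. Pater [20] then found categorical data on which it fails. Magri [18] restored convergence on categorical data by calibrating the amount of promotion. Magri and Storme [19] showed that the calibrated rule fails on two standard cases of variation, and they described the resulting situation as an unsolved challenge. Each of these negative results concerns a particular rule. Eisner [9] proved that ranking is hard when forms are partly hidden or candidate sets are given implicitly, while it is easy for fully observed, explicit, categorical data. To our knowledge, no hardness result was known for fully observed data from a stochastic OT grammar.

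Gumbel noise has a classical role in choice theory, where it characterizes the Thurstone models that obey Luce's axiom [24]. With this noise, two-candidate stochastic OT is the team Bradley–Terry model [13]. It is also the mixture of specialists of Freund, Schapire, Singer and Warmuth [12]. Their online bound weights each round by the target's mass on the active specialists, which can be exponentially small for inputs decided by low-ranked constraints.

### 1.2. Main Contributions

We study all gradual rules at once, and then all efficient algorithms.

- **Classification.** We determine the noise laws and numbers of candidates for which convergent gradual learners exist. For Gaussian noise, one system with four constraints and four inputs defeats every rule.
- **Hardness.** Gaussian stochastic OT is hard to learn from realizable, fully observed, two-candidate data. The main tool is a construction that encodes a noisy parity exactly in one two-candidate competition.
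- **A convergent rule.** For Gumbel noise and two candidates, we give a rule with a polynomial error bound that is unweighted and independent of the target. It covers categorical data and variation together.

The passage from local parities to hardness of learning follows [4, 8, 11]. Our positive proof extends the demotion argument of Tesar and Smolensky [23]. Like the analysis of coarse gradient descent by Long, Yin and Xin [17], it bounds a sum of squared errors by the total movement of a monotone quantity. In our setting, that movement is bounded by a conservation law.

### 1.3. Notations

| Symbols | Definitions |
|---|---|
| $[n]$ | $\{1,\dots,n\}$ |
| $\Theta$ | $\mathbb R^n$ modulo a common shift of all coordinates |
| $f,\ F,\ q$ | noise density, its distribution function, and $q=f/F$ |
| $\phi,\ \Phi$ | standard Gaussian density and distribution function |
| $p_x(\theta)$ | output distribution of grammar $\theta$ on input $x$ |
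| $(W:L)$ | two-candidate input on which the constraints in $W$ prefer the first candidate and those in $L$ prefer the second |

## 2. Problem Setup

### 2.1. Grammar Model

An *input* is a finite list of candidates with distinct violation vectors in $\mathbb N^n$. A *system* is a finite set of inputs. A *grammar* is a vector $\theta\in\mathbb R^n$.

To evaluate an input, draw independent $\xi_i$ with density $f$, and order the constraints by decreasing $\theta_i+\xi_i$. The output is the candidate whose violation vector is lexicographically smallest in that order. Its distribution $p_x(\theta)$ depends only on the class of $\theta$ in $\Theta$.

**Assumption 1.** The density $f$ is positive, bounded and continuous, and its Fourier transform vanishes on no interval.

Gaussian, logistic, Laplace and Gumbel noise all qualify. *Gumbel* means $F(t)=\exp(-e^{-t})$ up to location and scale. We use the standard Gaussian and Gumbel laws, since location is irrelevant and scale can be absorbed into $\theta$.

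Each difference $\xi_i-\xi_j$ has a bounded density. Hence the probability of each ordering, and therefore $p_x$, is Lipschitz in $\theta$.

A two-candidate input is described by disjoint sets $W,L\subseteq[n]$, and we call $W\cup L$ its *active* set. The highest active constraint is *decisive*. For such inputs we identify $p_x(\theta)$ with the probability of the first candidate, so

$$p_{(W:L)}(\theta)=\sum_{i\in W}w_i,\qquad w_i=\int q(t-\theta_i)\prod_{j\in W\cup L}F(t-\theta_j)\,dt. \tag{1}$$

Here $w_i$ is the probability that the active constraint $i$ is decisive. We put $w_i=0$ for inactive $i$.

Under Gumbel noise, the variables $e^{-\theta_i-\xi_i}$ are independent exponentials with rates $e^{\theta_i}$. Thus $w_i=e^{\theta_i}/\sum_{j\in W\cup L}e^{\theta_j}$ for active $i$.

### 2.2. Data Assumptions

A *problem* on a system consists of a distribution $\pi$ on its inputs and a target grammar $\theta^*$. We write $p_x^*=p_x(\theta^*)$. An *example* is $(x,y,y')$, where $x\sim\pi$ and the tokens $y,y'$ are drawn independently from $p^*_x$. The learner sees all violation vectors of $x$.

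For two-candidate systems, the error of a predictor $h$ with values in $[0,1]$ is

$$\operatorname{err}(h)=\mathbb E_{x\sim\pi}\big(h(x)-p_x^*\big)^2 .$$

An algorithm *learns to accuracy* $\varepsilon$ if, on every such problem, it returns an efficiently evaluable $h$ with $\operatorname{err}(h)\le\varepsilon$ with probability at least $2/3$. It is *proper* if it returns a grammar $\theta$, with $h(x)=p_x(\theta)$.

**Remark 1.** The usual setting has one token per example. Supplying two only strengthens our negative results. When inputs recur, a learner can form pairs by holding one pending token per input.

### 2.3. Gradual Learning Methods

A gradual method updates $\theta\leftarrow\theta+\eta U$. The random vector $U$ depends on $\theta$, the current input and its tokens. As usual in stochastic approximation, we describe the limit $\eta\to0$ through the mean of $U$.

**Definition 1.** A *gradual learner* for a system consists of an initial state $\theta^0\in\Theta$ and, for each input $x$ and output distribution $p$, a locally Lipschitz vector field $v_x(\cdot,p)$ on $\Theta$. On a problem $(\pi,\theta^*)$, it follows

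$$\dot\theta=\sum_x\pi_x\,v_x(\theta,p_x^*). \tag{2}$$

A trajectory *matches the frequencies* if it exists for all $t\ge0$ and $p_x(\theta(t))\to p_x^*$ whenever $\pi_x>0$. The learner is *convergent* if the following hold on every problem on the system.

- **(C1)** The trajectory from $\theta^0$ matches the frequencies.
- **(C2)** The target $\theta^*$ is Lyapunov stable, and all trajectories starting close enough to it match the frequencies.

**Remark 2.** Definition 1 includes every rule whose step depends on the input, the observed output and a sampled ordering. The GLA and its calibrated and demotion-only variants are of this form. The definition also allows the rule to be tailored to the system and to know the exact frequencies of the current input.

## 3. Main Results and Outline of Proof

**Theorem 1.** *Suppose Assumption 1 holds, and let $m\ge2$. Every system with at most $m$ candidates per input has a convergent gradual learner if and only if $m=2$ and the noise is Gumbel.*

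*For non-Gumbel noise, there is a counterexample with four constraints and four two-candidate inputs. For Gumbel noise, there is one with six constraints and six inputs, of which one has three candidates and the rest have two.*

A statistical query of tolerance $\tau$ returns the mean of a chosen $[-1,1]$-valued function of an example, up to an adversarial error $\tau$ [15]. For $\sigma\in\{0,1\}^d$ and $S\subseteq[d]$, put $\chi_S(\sigma)=(-1)^{\sum_{i\in S}\sigma_i}$. Part (c) of the next theorem, and only that part, uses a standard type of conjecture [1, 2, 11].

**Assumption 2 (sparse parity with noise).** For every $c$, there are $k$ and a rational $\delta_0\in(0,1)$ such that no randomized polynomial-time algorithm distinguishes the following two cases with advantage $1/2$ for all large $d$. The algorithm receives $d^c$ pairs $(S,\tilde Y)$, where each $S$ is an independent uniform $k$-subset of $[d]$ and $\tilde Y\in\{\pm1\}$. In one case, $\sigma$ is uniform and the labels are conditionally independent with means $\delta_0\chi_S(\sigma)$. In the other, the labels are independent fair signs.

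**Theorem 2.** *Let the noise be Gaussian, and let every input have two candidates.*

*(a) There is an absolute constant $\varepsilon_*>0$ such that, unless $\mathrm{RP}=\mathrm{NP}$, no polynomial-time algorithm learns properly to accuracy $\varepsilon_*$. This holds even if $\theta^*\in\{0,1\}^n$ and every input has at most four active constraints.*

*(b) For every $k$, there are $\varepsilon_k,c_k>0$ such that, for large $n$, learning to accuracy $\varepsilon_k$ from $Q$ statistical queries of tolerance $\tau$ requires $Q/\tau^2\ge c_kn^k$.*

*(c) Under Assumption 2, no algorithm, proper or not, learns to every accuracy $\varepsilon$ in time polynomial in $n$ and $1/\varepsilon$.*

For the positive result, code the first candidate by $1$ and the second by $0$. Given $(x,y,y')$, the learner evaluates $x$ twice, independently, and obtains $z$ and $z'$. Let $I$ be the decisive constraint of the first evaluation. The learner changes only this constraint:

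$$\theta_I\leftarrow\theta_I-\log(1+\eta g),\qquad g=(y-z)(y'-z'). \tag{3}$$

Two equal errors demote the responsible constraint, and two opposite errors promote it. On categorical data, opposite errors never occur, so the rule only demotes.

**Theorem 3.** *Let the noise be Gumbel. Run (3) from $\theta^0=0$, with $0<\eta\le1/2$, on any sequence of two-candidate inputs $x_t$, each of which may depend on earlier rounds. For every target grammar and every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big(p_{x_t}(\theta^t)-p^*_{x_t}\big)^2\le\frac{n^2\log(2n^2/\eta)}{2\eta T}+2\eta .$$

*The bound also holds for limiting targets in which some gaps between ranking values are infinite, including all categorical OT grammars.*

With $\eta=\varepsilon/4$ and $T\ge4n^2\varepsilon^{-2}\log(8n^2/\varepsilon)$, the bound is at most $\varepsilon$. For independent examples, a uniformly chosen iterate then has expected error at most $\varepsilon$. Thus the task that is hard for Gaussian noise has an efficient proper learner for Gumbel noise.

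The proof has three steps.

**Step 1: Find disconnected solution sets.** In Section 4, we construct data that finitely many grammars fit exactly, although these grammars disagree on one further input.

**Step 2: Analyze the dynamics.** In Section 5, we show that a stable learner can be trapped near the wrong solution. We also derive a conservation law for (3).

**Step 3: Encode parities.** In Section 6, we show that one Gaussian competition can express any sufficiently weak symmetric function of $k$ hidden bits.

## 4. Solution Sets

**Definition 2.** A *fork* is a system $X_0\cup\{x_0\}$, together with distributions $(p^*_x)_{x\in X_0}$, such that:

- **(F1)** the set $Z=\{\theta\in\Theta:\ p_x(\theta)=p_x^*\text{ for all }x\in X_0\}$ is finite;
- **(F2)** every sequence in $\Theta$ whose frequencies on $X_0$ tend to $(p_x^*)$ is bounded;
- **(F3)** $p_{x_0}$ takes at least two values on $Z$.

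**Lemma 1.** *If the noise satisfies Assumption 1 and is not Gumbel, there is a fork with four constraints and*

$$X_0=\{(4:3),\ (3:1,2),\ (4:1,2)\},\qquad x_0=(1:2).$$

*Proof.* Define

$$D(c)=\int F(t+c)f(t)\,dt,\qquad J(c_1,c_2)=\int F(t+c_1)F(t+c_2)f(t)\,dt .$$

Both are $C^1$ by dominated convergence. Also $D'>0$, and $D$ maps $\mathbb R$ onto $(0,1)$. Normalize $\theta_3=0$ and write $b=\theta_4$. The frequencies on $X_0$ are

$$\Lambda(\theta_1,\theta_2,b)=\big(D(b),\ J(-\theta_1,-\theta_2),\ J(b-\theta_1,b-\theta_2)\big).$$

We first find a point at which $\Lambda$ has an invertible Jacobian. Suppose that $q(t-\theta_1)/q(t-\theta_2)$ were constant in $t$ for all $\theta_1,\theta_2$. Then $q(t+c)q(0)=q(t)q(c)$, so continuity gives $q(t)=q(0)e^{-\lambda t}$. Since $-\log F(t)=\int_t^\infty q$ is finite, $\lambda>0$ and the noise is Gumbel. This is excluded, so for some $\theta_1,\theta_2$ the integrable functions

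$$h_1(t)=f(t-\theta_1)F(t-\theta_2),\qquad h_2(t)=F(t-\theta_1)f(t-\theta_2)$$

are linearly independent.

Put $H_i(a)=\int h_i(t)f(t-a)\,dt=(\partial_iJ)(a-\theta_1,a-\theta_2)$. The Fourier transform of $f$ is nonzero on a dense set, so $H_1$ and $H_2$ are linearly independent too. Hence $H_1(a)H_2(b)\ne H_2(a)H_1(b)$ for some $a,b$. After a common shift, we may take $a=0$. The Jacobian determinant at this point is

$$\pm D'(b)\big(H_1(0)H_2(b)-H_2(0)H_1(b)\big)\ne0 .$$

The image of $\Lambda$ therefore has positive measure in $\mathbb R^3$. The critical values form a null set by Sard's theorem. The set

$$E=\{(D(b),D(-c),D(b-c)):\ b,c\in\mathbb R\}$$

is also null, being a $C^1$ image of $\mathbb R^2$. Choose a regular value $p^*$ in the image of $\Lambda$ and outside $E$.

Consider a sequence along which $\Lambda\to p^*\in(0,1)^3$. Then $b$ converges. Pass to any subsequence on which $\theta_1,\theta_2$ converge in $[-\infty,\infty]$. If either limit is $+\infty$, the second coordinate of $\Lambda$ tends to $0$. If both are $-\infty$, it tends to $1$. If one is $-\infty$ and the other is finite, then $p^*\in E$. All three cases are impossible, which proves (F2).

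Thus $Z$ is compact. It is also discrete, because $p^*$ is regular, so (F1) holds. Two columns of the Jacobian coincide when $\theta_1=\theta_2$, so $\theta_1\ne\theta_2$ on $Z$. Exchanging $\theta_1$ and $\theta_2$ preserves $Z$ and changes $p_{x_0}=D(\theta_1-\theta_2)$. This proves (F3). ∎

**Lemma 2.** *For Gumbel noise, there is a fork with six constraints, five two-candidate inputs and one three-candidate input.*

*Proof.* Let $X_0$ contain $(1:2)$, $(2:3)$, $(4:5)$ and $(5:6)$, each with frequency $1/2$. Add the input with the following violations and frequencies.

| Candidate | $C_1$ | $C_2$ | $C_3$ | $C_4$ | $C_5$ | $C_6$ | Frequency |
|---|---|---|---|---|---|---|---|
| first | 1 | 0 | 0 | 0 | 2 | 2 | $3/10$ |
| second | 0 | 1 | 0 | 1 | 0 | 1 | $7/20$ |
| third | 0 | 0 | 1 | 1 | 1 | 0 | $7/20$ |

Up to a shift, the two-candidate inputs force $\theta_1=\theta_2=\theta_3=\log u$ and $\theta_4=\theta_5=\theta_6=0$ for some $u>0$. The second and third candidates are then equally likely.

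The first candidate wins if constraint 4 is highest, and it loses if constraint 1, 5 or 6 is highest. If constraint 2 or 3 is highest, it faces one remaining rival. By memorylessness of the exponential law, it then wins with probability $(1+u)/(3+2u)$. Its overall probability is

$$\frac1{3+3u}\left(1+2u\,\frac{1+u}{3+2u}\right)=\frac13\left(1-\frac{u}{(1+u)(3+2u)}\right). \tag{4}$$

This equals $3/10$ exactly when $u\in\{1,3/2\}$, so (F1) holds.

Along a sequence as in (F2), the differences within each triple tend to zero. Since frequencies are Lipschitz, (4) holds up to $o(1)$ with $u=e^{\theta_1-\theta_4}$. Expression (4) tends to $1/3$ as $u\to0$ or $u\to\infty$, so the sequence is bounded. Finally, $x_0=(1:4)$ has frequencies $1/2$ and $3/5$ at the two solutions. ∎

For Gaussian noise, we also need an explicit solution set. If $\xi$ is standard Gaussian, then $t+q(t)=\mathbb E[t-\xi\mid\xi\le t]>0$ and $1+q'(t)=\operatorname{Var}(\xi\mid\xi\le t)>0$. Consequently,

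$$q'=-q\,(t+q)<0,\qquad(\log q)''=-1-q'<0. \tag{5}$$

**Lemma 3.** *Let $-\infty\le\theta_1\le\theta_2\le\infty$, and put*

$$\Delta(t)=\Phi(t-\theta_1)\Phi(t-\theta_2)-\Phi(t)\Phi(t-1).$$

*If $\int\Delta(t)\phi(t-a)\,dt=0$ for $a=0$ and $a=1$, then $(\theta_1,\theta_2)=(0,1)$.*

*Proof.* Suppose $(\theta_1,\theta_2)\ne(0,1)$. If the two pairs are comparable coordinatewise, or if $\theta_2=\infty$, then $\Delta$ has a constant strict sign. This contradicts the hypothesis.

Two cases remain. If $\theta_1<0$ and $1<\theta_2<\infty$, let $I_1=(\theta_1,0)$ and $I_2=(1,\theta_2)$. If $0<\theta_1\le\theta_2<1$, let $I_1=(0,\theta_1)$ and $I_2=(\theta_2,1)$. Choose $c_0$ with $\sup I_1\le c_0\le\inf I_2$. Comparing the logarithms of the two products shows that, up to one global sign, $\Delta(t)$ has the sign of

$$\int_{I_1}\frac{q(t-c)}{q(t-c_0)}\,dc-\int_{I_2}\frac{q(t-c)}{q(t-c_0)}\,dc .$$

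By (5), the first integrand strictly decreases in $t$ and the second strictly increases. Since $\int\Delta\phi=0$, it follows that $\Delta$ has exactly one zero $t_0$ and changes sign there. The function

$$\phi(t-1)-e^{t_0-1/2}\phi(t)=e^{-1/2}\phi(t)(e^t-e^{t_0})$$

also changes sign exactly at $t_0$. Its integral against $\Delta$ is therefore nonzero, a contradiction. ∎

## 5. Learning Dynamics

We first show that stability at one solution of a fork creates a trap for a nearby problem.

**Proposition 1.** *The system of a fork has no convergent gradual learner.*

*Proof.* Suppose that it has one. Let $\pi^0$ be uniform on $X_0$. With this distribution, all targets in $Z$ give the same vector field $V_0$ in (2).

A trajectory of $V_0$ that matches the frequencies is bounded, by (F2). Its limit set is a connected subset of $Z$, so it is a single point, by (F1). By (C1), the trajectory from $\theta^0$ therefore converges to some $\hat\theta\in Z$. Applying (C2) with target $\hat\theta$, and using that $\hat\theta$ is isolated in $Z$, we see that $\hat\theta$ is asymptotically stable for $V_0$.

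By (F3), choose $\theta^*\in Z$ with $p_{x_0}(\theta^*)\ne p_{x_0}(\hat\theta)$. Write $B_s$ for the open ball of radius $s$ about $\hat\theta$. Choose $r$ such that $p_{x_0}$ is bounded away from $p_{x_0}(\theta^*)$ on $B_r$. Then choose $s<r/2$ such that trajectories of $V_0$ from $\overline B_s$ stay in $B_{r/2}$ and converge to $\hat\theta$.

This convergence is uniform. Indeed, by stability, there is $s'>0$ such that trajectories entering $B_{s'}$ stay in $B_{s/2}$. Each point of $\overline B_s$ has a neighborhood that the flow maps into $B_{s'}$ at some time. Compactness gives $T>0$ at which all trajectories from $\overline B_s$ lie in $B_{s/2}$. Choose also $T_0$ at which the trajectory from $\theta^0$ lies in $B_{s/2}$.

Now take the target $\theta^*$, and give $x_0$ probability $\kappa$ while scaling $\pi^0$ by $1-\kappa$. The field becomes

$$V_\kappa=(1-\kappa)V_0+\kappa\,v_{x_0}\big(\cdot\,,p_{x_0}(\theta^*)\big).$$

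For small $\kappa>0$, continuous dependence on parameters gives two facts. The trajectory from $\theta^0$ lies in $B_s$ at time $T_0$. Every trajectory from $\overline B_s$ stays in $B_r$ on $[0,T]$ and lies in $B_s$ at time $T$.

By induction, the trajectory from $\theta^0$ stays in $B_r$ after time $T_0$. It does not match the frequency of $x_0$, which contradicts (C1). ∎

We turn to rule (3) under Gumbel noise. For the current input $(W:L)$, write $p=p_x(\theta)$, $p^*=p_x^*$ and $c_i=\mathbf 1_{\{i\in W\}}$. The four draws are independent and $z=c_I$, so

$$\mathbb E\big[g\,\mathbf 1_{\{I=i\}}\big]=(p^*-p)\,w_i\,(p^*-c_i). \tag{6}$$

**Lemma 4.** *Let $\bar\theta\in\mathbb R^n$, $\bar p=p_x(\bar\theta)$ and $\rho_i=e^{\bar\theta_i-\theta_i}$. Conditionally on $\theta$ and $x$,*

$$\mathbb E\,g=(p^*-p)^2,\qquad\mathbb E[g\rho_I]=(p^*-p)(p^*-\bar p)\sum_iw_i\rho_i .$$

*Proof.* Sum (6) over $i$, using $\sum_iw_i=1$ and $\sum_iw_ic_i=p$, to get the first identity. On the active set, $w_i\rho_i$ is proportional to $e^{\bar\theta_i}$. Hence $\sum_iw_i\rho_ic_i=\bar p\sum_iw_i\rho_i$, which gives the second. ∎

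In particular, $\sum_ie^{\theta_i^*-\theta_i}$ is a martingale under (3). This limits how far the ranking values can fall, while the first identity makes their sum fall in proportion to the squared error, up to a second-order term.

**Proposition 2.** *Suppose that $\bar\theta\le0$ coordinatewise and that $|p_x(\bar\theta)-p_x^*|\le\beta$ for all inputs. Then rule (3), with $\theta^0=0$ and $0<\eta\le1/2$, satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\big(p_{x_t}(\theta^t)-p_{x_t}^*\big)^2\le\frac{\|\bar\theta\|_1}{\eta T}+\eta+n\beta .$$

*Proof.* Let $R_t=\sum_ie^{\bar\theta_i-\theta_i^t}$, so that $R_0\le n$. One update adds $\eta g\rho_I$ to $R_t$. By Lemma 4, the conditional mean of this increment is at most $\eta\beta R_t$. Thus $\mathbb ER_T\le ne^{\eta\beta T}$, and Jensen's inequality gives

$$\mathbb E\sum_i(\bar\theta_i-\theta_i^T)\le n\log\frac{\mathbb ER_T}{n}\le n\eta\beta T .$$

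On the other hand, $\log(1+s)\ge s-s^2$ for $|s|\le1/2$, so

$$-\sum_i\theta_i^T=\sum_{t<T}\log(1+\eta g_t)\ge\eta\sum_{t<T}g_t-\eta^2T .$$

Take expectations, apply the first identity of Lemma 4, and combine the two displays. ∎

## 6. Expressive Properties of Gaussian Noise

**Proposition 3.** *Let the noise be Gaussian and let $k\ge1$. There is a neighborhood $\mathcal U$ of $0$ in $\mathbb R^{k+1}$ with the following property. For every $(\mu_0,\dots,\mu_k)\in\mathcal U$, one can choose finite sets $W_0,L_0$ of auxiliary constraints, with fixed ranking values, such that*

$$2p_{(W_0\cup W_1\,:\,L_0\cup L_1)}-1=\mu_N\qquad(0\le N\le k)$$

*whenever $W_1$ and $L_1$ each consist of $k$ further constraints, $N$ with value $1$ and $k-N$ with value $0$.*

*Proof.* Put $k+1$ constraints with values $j+\zeta_j$ into $W_0$, and $k+1$ constraints with values $j$ into $L_0$, where $0\le j\le k$. Into each of $W_0$ and $L_0$, also put constraints with values $b_1,\dots,b_r$, to be chosen. Define

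$$G_N(t)=\Phi(t-1)^{2N}\Phi(t)^{2(k-N)},\qquad B(t)=\prod_{l=1}^r\Phi(t-b_l)^2 .$$

In (1), constraints of equal value on opposite sides contribute equally to $p$ and $1-p$. Hence $2p-1$ equals

$$M_N(\zeta)=\int G_N(t)B(t)\prod_{i=0}^k\big[\Phi(t-i)\Phi(t-i-\zeta_i)\big]\sum_{j=0}^k\big[q(t-j-\zeta_j)-q(t-j)\big]\,dt .$$

Each term of the integrand is a translate of $\phi$ times a product of translates of $\Phi$. So $M=(M_0,\dots,M_k)$ is smooth, and we may differentiate under the integral. We have $M(0)=0$ and

$$\frac{\partial M_N}{\partial\zeta_j}(0)=-\int G_NB\,h_j,\qquad h_j(t)=q'(t-j)\prod_{i=0}^k\Phi(t-i)^2 .$$

The functions $h_j$ are integrable, since $\Phi^2q'=\phi'\Phi-\phi^2$. By the inverse function theorem, it suffices to choose $B$ so that this Jacobian is invertible.

Let $\mathcal C=\{\mathbf t\in\mathbb R^{k+1}:t_0\le\dots\le t_k\}$. Andréief's identity, the integral form of the Cauchy–Binet formula, gives

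$$\det\left[\int G_NB\,h_j\right]_{N,j}=\int_{\mathcal C}K(\mathbf t)\prod_{i=0}^kB(t_i)\,d\mathbf t,\qquad K(\mathbf t)=\det[G_N(t_i)]\,\det[h_j(t_i)]. \tag{7}$$

The function $K$ is continuous and integrable, and it does not depend on $B$.

We claim that $K$ is not identically zero. We have $G_N=G_0R^N$ with $R(t)=\Phi(t-1)^2/\Phi(t)^2$, and $R$ is strictly increasing by (5). The Vandermonde formula shows that the first determinant is nonzero in the interior of $\mathcal C$. As $t\to\infty$, we have $h_j(t)\sim-t\,\phi(t-j)$, so the $h_j$ are linearly independent. The second determinant is therefore nonzero at some interior point. This proves the claim.

Now let $r\ge0$ and $b_1,\dots,b_r$ vary. The functions $\mathbf t\mapsto\prod_iB(t_i)$ are bounded and continuous, include the constant $1$, and are closed under multiplication.

They also separate the points of $\mathcal C$. Suppose that $\mathbf t\ne\mathbf t'$ and that

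$$\sum_i\log\Phi(t_i-b)=\sum_i\log\Phi(t_i'-b)\qquad\text{for all }b .$$

Cancel the common entries, with multiplicity, and let $b\to-\infty$. Since $-\log\Phi(s)\sim1-\Phi(s)$ as $s\to\infty$, the smallest remaining entry dominates all larger ones. That entry occurs on one side only, a contradiction.

On a complete separable metric space, an algebra of bounded continuous functions that separates points determines probability measures [10, Theorem 3.4.5(a)]. If (7) vanished for every $B$, the positive and negative parts of $K$ would have equal mass and equal integrals against such an algebra. They would then coincide, forcing $K=0$. So (7) is nonzero for some $B$. ∎

## 7. Proof of Main Results

**Proof of Theorem 1.** Lemmas 1 and 2, with Proposition 1, give the negative statements.

Now let $m=2$ and let the noise be Gumbel. Take the $i$-th coordinate of $v_x(\theta,p^*)$ to be $-(p^*-p)w_i(p^*-c_i)$, and take $v_x=0$ on inputs with one candidate. This field is smooth and shift invariant. By (6), it is the mean update of (3), divided by $\eta$, as $\eta\to0$. Work in $\mathbb R^n$ and define

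$$\Psi(\theta)=\sum_i\left(e^{\theta_i^*-\theta_i}-1-(\theta_i^*-\theta_i)\right).$$

This function is positive except at $\theta^*$, and its sublevel sets are compact. Lemma 4 with $\bar\theta=\theta^*$ gives

$$\frac d{dt}\Psi(\theta(t))=-\sum_x\pi_x\big(p_x(\theta(t))-p_x^*\big)^2 .$$

Hence $\theta^*$ is Lyapunov stable and all trajectories are bounded. The right-hand side is integrable and uniformly continuous in $t$, so it tends to zero. Every trajectory therefore matches the frequencies, which gives (C1) and (C2). ∎

**Proof of Theorem 2(a).** In 1-in-3-SAT, a clause has three literals on distinct variables, and it is satisfied if exactly one is true. The PCP theorem [3] and the standard constant-size reduction from 3-SAT [22] give a constant $\gamma>0$ for which it is NP-hard to distinguish satisfiable instances from instances in which every assignment violates more than a fraction $\gamma$ of the clauses.

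Given an instance, create two constraints $a,b$ and one constraint for each literal. To a clause $(\ell_1,\ell_2,\ell_3)$, associate the eight inputs

$$(b:a),\qquad(a:\ell_j,\bar\ell_j)\ \text{ and }\ (b:\ell_j,\bar\ell_j)\quad(j=1,2,3),\qquad(a:\ell_1,\ell_2,\ell_3).$$

Let $\pi$ choose a uniform clause and then one of its eight inputs uniformly.

If the instance is satisfiable, fix a satisfying assignment. Set $\theta_a^*=0$ and $\theta^*_b=1$, give true literals the value $1$, and give false literals the value $0$. The four types of input then have four frequencies that are absolute constants. In particular, they do not depend on the assignment.

Round any grammar $\theta$ by declaring a variable $\ell$ true when $\theta_\ell>\theta_{\bar\ell}$. We claim that there is an absolute $\varepsilon_0>0$ such that a clause is satisfied whenever its eight frequencies are within $\varepsilon_0$ of the prescribed constants.

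Otherwise, there is a sequence of grammars whose eight errors tend to zero and whose roundings violate the clause. Normalize $\theta_a=0$. The first input forces $\theta_b\to1$. Pass to a subsequence on which the six literal values converge in $[-\infty,\infty]$. By dominated convergence and Lemma 3, each complementary pair tends to $(0,1)$ or $(1,0)$. The frequency of the last input is strictly decreasing in the number of its literals with value $1$, so exactly one of them tends to $1$. The rounding thus eventually satisfies the clause, a contradiction.

Set $\varepsilon_*=\gamma\varepsilon_0^2/8$. A grammar with error at most $\varepsilon_*$ rounds to an assignment that violates at most a fraction $\gamma$ of the clauses.

On an arbitrary instance, run the supposed learner, with its polynomial time limit, on examples generated from the four constants. Numerical integration computes these constants to inverse-polynomial accuracy, so the whole sample can be simulated within total variation distance $1/10$. Accept if the rounded output violates at most a fraction $\gamma$ of the clauses. Satisfiable instances are accepted with probability above $1/2$, and instances on the other side of the gap are never accepted. Hence $\mathrm{RP}=\mathrm{NP}$. ∎

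**Proof of Theorem 2(b) and (c).** Fix $k$, and apply Proposition 3 with $\mu_N=\delta(-1)^N$ for a small rational $\delta>0$. Given $\sigma\in\{0,1\}^d$, add constraints $i^+$ and $i^-$ for each $i\in[d]$, both with value $\sigma_i$. There are $2d+O_k(1)$ constraints, and adding an idle one if necessary gives every large $n$.

For a uniform $k$-subset $S\subseteq[d]$, use the input

$$x_S=\big(W_0\cup\{i^+:i\in S\}\ :\ L_0\cup\{i^-:i\in S\}\big).$$

Then $2p^*_{x_S}-1=\delta\chi_S(\sigma)$. Given $S$, the signs $Y=2y-1$ and $Y'=2y'-1$ have joint law

$$\tfrac14\big(1+\delta^2YY'+\delta\chi_S(\sigma)(Y+Y')\big). \tag{8}$$

Put $\varepsilon_k=\delta^2/16$ and $\hat h(S)=2h(x_S)-1$. If $\operatorname{err}(h)\le\varepsilon_k$, then $\mathbb E_S(\hat h(S)-\delta\chi_S(\sigma))^2\le\delta^2/4$. By the Cauchy–Schwarz inequality,

$$\mathbb E_S\big[\hat h(S)\chi_S(\sigma)\big]\ge\delta/2. \tag{9}$$

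For (b), take $\sigma$ uniform. The characters $\chi_S$ are orthonormal, so every function $\psi$ with $|\psi|\le1$ satisfies

$$\mathbb E_\sigma\big(\mathbb E_S[\psi(S)\chi_S(\sigma)]\big)^2\le\binom dk^{-1}. \tag{10}$$

Let $P_0$ be the law (8) with its last term removed. The mean of a query $\varphi$ under (8) differs from its mean under $P_0$ by $\delta\,\mathbb E_S[\psi(S)\chi_S(\sigma)]$, where

$$\psi(S)=\tfrac12\big(\varphi(S,1,1)-\varphi(S,-1,-1)\big)\in[-1,1].$$

Let the oracle return the $P_0$-mean whenever it is within tolerance, and the true mean otherwise.

Fix the learner's random bits. The $P_0$-answers determine one sequence of queries and one output, none of which depends on $\sigma$. The learner can succeed only if one of these answers is out of tolerance or this output satisfies (9). By (10) and Markov's inequality, this has probability at most

$$\left(\frac Q{\tau^2}+\frac4{\delta^2}\right)\binom dk^{-1}.$$

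This quantity must be at least $2/3$, which proves (b).

For (c), suppose that a learner runs in time $O((n/\varepsilon)^c)$. Take $k,\delta_0$ from Assumption 2 for the exponent $c+2$, and choose $\delta\le\delta_0/2$ above. Convert each pair $(S,\tilde Y)$ into an example with input $x_S$ by drawing $(Y,Y')$ from

$$\tfrac14\big(1+\delta^2YY'+(\delta/\delta_0)\tilde Y(Y+Y')\big).$$

This is a probability distribution, and sampling it does not require $\sigma$. In the planted case, the resulting examples have law (8).

Run the learner to the constant accuracy $\varepsilon_k$, using $O(d^c)$ pairs. Estimate $\mathbb E[\hat h(S)\tilde Y]$ from $d$ fresh pairs, and accept if the estimate exceeds $\delta\delta_0/4$. In the planted case, (9) and Hoeffding's inequality give acceptance probability at least $2/3-o(1)$. With fair labels, the acceptance probability is $o(1)$. This contradicts Assumption 2. ∎

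**Proof of Theorem 3.** Let $\Gamma=\log(2n^2/\eta)$. Sort the target values in decreasing order, and replace each consecutive gap, finite or infinite, by its minimum with $\Gamma$. Shift the largest value to $0$, and call the result $\bar\theta$. Then $\bar\theta\le0$ and $\|\bar\theta\|_1\le\binom n2\Gamma$.

The gaps of size at least $\Gamma$ divide the constraints into blocks. For any input, consider its active constraints in the highest block that contains one. In both grammars, the decisive constraint lies among these with probability at least $1-ne^{-\Gamma}$. Conditionally on that event, its law is the same in both grammars. Therefore

$$|p_x(\bar\theta)-p_x^*|\le2ne^{-\Gamma}=\eta/n .$$

Proposition 2 with $\beta=\eta/n$ gives the stated bound. ∎

## 8. Summary

We showed that no change to the update rule of the Gradual Learning Algorithm makes it convergent on all stochastic OT systems, in the small-step sense of Definition 1. For Gaussian noise, efficient learning also fails for general algorithms, unconditionally in the statistical query model and otherwise under the stated complexity assumptions. These are worst-case results, and they do not exclude rules that succeed on particular constraint sets from natural language.

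Among the noise laws of Assumption 1, the Gumbel law is the only one for which every two-candidate system can be learned gradually. In that case, demoting on repeated errors and promoting on opposite errors gives a bound nearly quadratic in the number of constraints. With Gumbel noise and more candidates, gradual learning fails again, and the complexity of general learning remains open.
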